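\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hR}{\widehat R}
\newcommand{\on}[1]{\|#1\|_{\psi_1}}
\DeclareMathOperator{\Var}{Var}

\title{Every Detectable Needle Can Be Found by Scanning:\\ Optimal Size Corrections for Scan Statistics on Graphs}
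\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scan statistics on graphs locate sets of features whose covariance trends differ between two groups. A chi-squared statistic is computed on each ball subgraph, and a size correction is subtracted so that one critical value serves all balls. Mehta et al.\ (2017) analyze one such correction, assuming a growth condition on the graph, a lower bound on the size of the balls, and a signal much larger than the correction. In this work, we determine which corrections can be used. Let $c$ be an arbitrary function of the region. If \emph{any} test detects all signals of strength $c(R)$ on each region $R$, then the scan with correction $(1+\eps)c$ has a bounded critical value. It flags a region once its signal exceeds $(1+2\eps)c(R)$ by a large constant. The result is nonasymptotic and covers regions of all sizes at once. It holds for graphs excluding a fixed minor, for bounded-degree graphs with the growth condition, and for every family of regions of bounded VC dimension. In particular, the minimax separation is the expected null maximum of the scan, with leading constant one. We also give an explicit correction that is valid for all region sizes and any known noise covariance.
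\end{abstract}

\section{Introduction}

When two populations differ only in how a few features covary, a test based on all features has little power. A common remedy is to arrange the features in a graph, test each small neighborhood, and report the neighborhoods that stand out. The neighborhoods overlap and have many sizes, so each needs its own threshold. These thresholds decide which effects can be found.

\emph{Scan Statistics on Graphs.} \citet{mehta} develop this approach for longitudinal covariance data. Each of the $m$ edges carries an estimated difference of slopes. A ball with $k$ edges is scored by a standardized chi-squared statistic minus the correction $2\sqrt{\log(m/k)}$. Their main theorem assumes a growth condition, called the Avocado assumption, and that $k\gg\log^2m$ for all balls scanned. It states that the critical value is bounded, and that a ball is flagged when its signal is of larger order than the correction. No lower bound is given.

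\emph{Optimality of Scanning.} Additive corrections of this type go back to \citet{ds}. For a constant elevated mean on intervals, rectangles and regular clusters, scans attain the sharp detection boundary \citep{walther,acd,cw,sac,datta}. \citet{kmw} calibrate scans over regular VC classes above a polylogarithmic size, and obtain optimality for cubes. For signals of unknown shape on short intervals, \citet{cai} find the rate $\sqrt{k\log m}+\log m$ for the squared norm.

Less is known for general families of sets. \citet{abdl} show that a scan succeeds once the signal exceeds its expected null maximum, and they give lower bounds of matching order for several symmetric families. Recently, \citet{zheng} compared the testing risk of an arbitrary compact Gaussian alternative with a second moment at half the amplitude. This determines separations up to constant factors, using likelihood ratio tests for optimized priors.

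\emph{Irregular Haystacks.} The sharp lower bounds above place the signal uniformly on many similar regions. A feature graph need not contain such a family. It may have hubs, and its balls may share large cores and branch at several scales. The right threshold for a ball then depends on more than its size. We avoid computing it, and compare the scan directly with every other test. To our knowledge, no earlier result does this with the sharp constant for arbitrary thresholds on irregular families.

Briefly, we prove \textbf{(i)} that every detectable profile of signal strengths, multiplied by $1+\eps$, is a valid size correction, \textbf{(ii)} that an explicit correction works for all region sizes and all noise covariances, and is sharp on connected bounded-degree Avocado graphs, and \textbf{(iii)} that the hypotheses of both results hold for all graphs excluding a fixed minor. This last class includes trees and planar graphs with unbounded degrees.

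Section~\ref{sec:model} sets up the model. Section~\ref{sec:geom} gives our conditions on the graph, and shows that the Avocado assumption alone is not sufficient. Section~\ref{sec:main} states the main results, which are proved in the Appendix.

\section{Test Statistics on Ball Subgraphs}\label{sec:model}

Let $G=(V,E)$ be a simple graph with $m$ edges and no isolated vertices. For $e\in E$, let $\theta_e$ be the difference between the slopes of the two groups, and let $Y_e$ be its estimate. We assume $Y\sim N(\theta,\Sigma)$, with $\Sigma$ known and positive definite. The analysis of \citet{mehta} treats independent coordinates, that is, $\Sigma=I$ after scaling.

Write $B(v,r)$ for the set of vertices within distance $r$ of $v$, and $E(B)$ for the set of edges with both ends in $B$. A \emph{region} is a nonempty set $E(B(v,r))$, and $\Rc$ is any nonempty collection of regions. For $R\in\Rc$ put
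\[
Q_R=Y_R^\top\Sigma_R^{-1}Y_R,\qquad L_R=\frac{Q_R-|R|}{\sqrt{|R|}},\qquad s_R(\theta)=\frac{\theta_R^\top\Sigma_R^{-1}\theta_R}{\sqrt{|R|}},
\]
where $\Sigma_R$ is the covariance matrix of $Y_R$. Since $Q_R$ is noncentral chi-squared,
\begin{equation}\label{eq:mom}
\EE_\theta L_R=s_R(\theta),\qquad \Var_\theta L_R=2+4s_R(\theta)/\sqrt{|R|}.
\end{equation}

\begin{definition}
A \emph{size correction} is a function $c:\Rc\to[0,\infty)$. Its scan statistic and critical value are
\[
T_c=\max_{R\in\Rc}\,(L_R-c(R)),\qquad q_\alpha(c)=\inf\{q:\PP_0(T_c>q)\le\alpha\}.
\]
The scan \emph{flags} $R$ if $L_R-c(R)>q_\alpha(c)$.
\end{definition}

For every $\theta$, the probability of flagging some region with $\theta_R=0$ is at most $\alpha$, because the statistics of those regions have their null joint law. The same function $c$ can also describe an alternative hypothesis.

\begin{definition}
Let $\Theta(c)$ be the set of $\theta$ such that, for some $R\in\Rc$, $\theta$ vanishes outside $R$ and $s_R(\theta)\ge c(R)$. We call $c$ \emph{$\delta$-detectable} if some test $\phi:\mathbb R^E\to[0,1]$ satisfies $\EE_\theta\phi\ge\EE_0\phi+\delta$ for all $\theta\in\Theta(c)$.
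\end{definition}

This asks little of $\phi$. It may use all the data, it need not locate the signal, and it only has to beat guessing by $\delta$.

The Avocado assumption requires constants $H_1,H_2>0$ such that
\begin{equation}\label{eq:avo}
\frac{|E(B(v,r'))|}{|E(B(v,r))|}\ge H_1\left(1-\frac{|E(B(v,r-r'))|}{|E(B(v,r))|}\right)^{H_2}
\end{equation}
for all $v$ and all positive integers $r,r'$ with $r/2\le r'\le r$. (With real radii, it would fail in every graph at $r=1$, $r'=1/2$.) Put $c_0(R)=2\sqrt{\log(m/|R|)}$. Under \eqref{eq:avo} and $\min_R|R|\gg\log^2m$, the theorem of \citet{mehta} asserts that $q_\alpha(c_0)=O(1)$, and that $R_0$ is flagged with probability tending to one if $s_{R_0}(\theta)\gg c_0(R_0)$.

\section{Characterizing the Complexity of Regions}\label{sec:geom}

The \emph{trace} of a set $R$ on a set $U$ is $R\cap U$. The distance between two sets is the size of their symmetric difference. Let $\Rc_k=\{\emptyset\}\cup\{R\in\Rc:|R|\le k\}$. Let $N(U,k,j)$ be the largest number of members of $\Rc_k$ whose traces on $U\subseteq E$ are pairwise at distance more than $j$. Our two conditions have a parameter $d\ge1$.

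\begin{assumption}[Few traces]\label{as:A}
$N(U,n,j)\le(2n/j)^d$ whenever $|U|\le n$ and $0<j\le n$.
\end{assumption}

\begin{assumption}[Linear packing]\label{as:B}
$N(E,k,j)\le(m/k)(2k/j)^d$ whenever $0<j\le k\le m$.
\end{assumption}

Assumption~\ref{as:B} is the covering bound on which the proof of \citet{mehta} rests, rewritten for this distance. Our main theorem uses only Assumption~\ref{as:A}.

\begin{proposition}\label{pr:geom}
In each case below, $d$ depends only on the constants named.
\begin{enumerate}
\item[(a)] If the balls of $G$ have VC dimension at most $v_0$, then Assumption~\ref{as:A} holds.
\item[(b)] If $G$ has no $K_t$ minor, then Assumptions~\ref{as:A} and \ref{as:B} hold.
\item[(c)] If $G$ has maximum degree at most $\Delta$ and satisfies \eqref{eq:avo} with constants $H_1,H_2$, then Assumptions~\ref{as:A} and \ref{as:B} hold.
\end{enumerate}
\end{proposition}

Part (c) covers the chains, rings and lattices that motivate \eqref{eq:avo}. The degree bound does not appear in \citet{mehta}, but some such condition is needed there too.

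\begin{remark}\label{rm:dense}
Let $G$ be a typical random graph on $n$ vertices with edge probability $1/2$. It has diameter two. Each ball of radius one has $(1/4+o(1))m$ edges, and any two of them share $(1/16+o(1))m$ edges. The left side of \eqref{eq:avo} equals one unless $(r,r')=(2,1)$, so \eqref{eq:avo} holds with $H_1=1/4$ and $H_2=2$. All regions are large, and $c_0$ is bounded.

By the central limit theorem, the statistics $L_R$ of any fixed number $N$ of these balls converge to Gaussian variables with variance $2$ and correlation $1/4$. Letting $N$ grow shows that $\max_RL_R\to\infty$ in probability. Hence $q_\alpha(c)\to\infty$ for every bounded $c$, including $c_0$. On the other hand, a large constant $c$ is $1/2$-detectable by the test based on $\|Y\|^2$. So Assumption~\ref{as:A} cannot be dropped from Theorem~\ref{th:main} below.
\end{remark}

\section{Localizing Group Differences at the Detection Boundary}\label{sec:main}

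\subsection{Size Corrections and Detectable Signals}

By \eqref{eq:mom} and Chebyshev's inequality, a bound on $q_\alpha(c)$ makes $(1+\eps)c+O(1)$ detectable. Our main result is the converse.

\begin{theorem}\label{th:main}
Let $\Sigma=I$, let Assumption~\ref{as:A} hold, and let $\eps,\alpha,\delta\in(0,1)$. There is a constant $K$, depending only on $d,\eps,\alpha,\delta$, such that every $\delta$-detectable $c$ satisfies
\begin{equation}\label{eq:q}
q_\alpha\big((1+\eps)c\big)\le K.
\end{equation}
Moreover, if $R_0\in\Rc$, $\theta\in\mathbb R^E$ and $x>0$ obey $s_{R_0}(\theta)\ge(1+2\eps)c(R_0)+x$, then
\begin{equation}\label{eq:power}
\PP_\theta\Big(L_{R_0}-(1+\eps)c(R_0)>q_\alpha\big((1+\eps)c\big)\Big)\ge1-\frac Kx.
\end{equation}
\end{theorem}

The proof does not use that regions come from balls. The theorem holds for any family of nonempty subsets of $E$ satisfying Assumption~\ref{as:A}, and so, by \citet{haussler}, for any family of bounded VC dimension. Specializing $c$ gives a formula for the minimax separation.

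\begin{corollary}\label{co:width}
In the setting of Theorem~\ref{th:main}, suppose all regions in $\Rc$ have at most $k$ edges. Let $\rho^*$ be the infimum of those $\rho$ for which the signals with $\|\theta\|^2\ge\rho$ supported on a region are $\delta$-detectable; this is the choice $c(R)=\rho/\sqrt{|R|}$. Then
\[
|\rho^*-w|\le\eps w+K\sqrt k,\qquad\text{where } w=\EE_0\max_{R\in\Rc}\,(Q_R-|R|),
\]
and $K$ depends only on $d,\eps,\delta$.
\end{corollary}

\emph{Remarks.} The proof builds a least favorable prior from the false alarms of the scan. We run a perturbed scan on pure noise and record the winning region. On that region we plant a signal whose squared entries imitate the average noise seen when it wins. The regions have few traces on any other region $S$, so the identity of the winner reveals little about the noise on $S$. This bounds the overlap of two planted signals with the correct constant.

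Several ingredients are borrowed. Truncated second moments are classical \citep{is,bi}. \citet{rz} bound selection bias by information, and \citet{sz} bound information by counting traces. The sum in \eqref{eq:sibson} is a form of Sibson's information, whose limit is maximal leakage \citep{iwk}. At each level, our perturbation is the exponential mechanism of \citet{mt}. The separation argument resembles the duality between spread measures and fractional covers in \citet{tal}.

\subsection{An Explicit Size Correction}

For $k,x>0$, let $b(k,x)$ be the positive root $b$ of $b-k\log(1+b/k)=2x$. This is the Chernoff threshold for $\chi^2_k-k$ at level $\ee^{-x}$. Put
\[
\ell_R=\log\frac{\ee m}{|R|},\qquad c_\star(R)=\frac{b(|R|,\ell_R)}{\sqrt{|R|}}.
\]
Then $2\sqrt{\ell_R}\le c_\star(R)\le2\sqrt{\ell_R}+2\ell_R/\sqrt{|R|}$.

\begin{theorem}\label{th:explicit}
Let Assumption~\ref{as:B} hold, and let $\Sigma$ be any positive definite matrix. Then $q_\alpha(c_\star)\le K\log(2/\alpha)$, where $K$ depends only on $d$. Moreover, for fixed $d$ and $\alpha$, the region $R_0$ is flagged with probability tending to one if
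\[
s_{R_0}(\theta)-c_\star(R_0)\gg\sqrt{1+\ell_{R_0}/|R_0|}.
\]
\end{theorem}

When $|R|\ge\log^2m$, we have $c_\star=c_0+O(1)$. The statistic of \citet{mehta} therefore needs only $s_{R_0}-c_0(R_0)\to\infty$, in place of $s_{R_0}/c_0(R_0)\to\infty$. For small regions the correction has to change: on a ring, the largest $L_R$ among two-edge regions is of order $\log m$. On the graphs of Proposition~\ref{pr:geom}(c), the new correction is sharp at each scale.

\begin{proposition}\label{pr:sharp}
Let $\Sigma=I$, and let $G$ be connected, have maximum degree at most $\Delta$, and satisfy \eqref{eq:avo}. There is $D=D(H_1,H_2)$ with the following property. Let $k\ge\Delta^2$, and let $\Rc$ consist of all regions with between $k/D$ and $k$ edges. For fixed $\eps,\delta\in(0,1)$, the function $(1-\eps)c_\star$ is not $\delta$-detectable once $m/k$ is large enough.
\end{proposition}

On irregular graphs, $c_\star$ can be wasteful. If we join the centers of two large stars, only three regions have more than one edge, and a bounded correction suffices for them whatever their sizes. Theorem~\ref{th:main} remains sharp in such cases.

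\subsection{Workflow}

First choose a correction. This may be $c_\star$, or $(1+\eps)c$ for the signal strengths $c$ that the study is meant to detect. Next, find the critical value by simulating the null model, and report the flagged regions. The constants $d$ and $K$ are not needed to run the test.

\emph{Summary.} In the setting of Theorem~\ref{th:main}, there are two possibilities. Either the simulated critical value is at most $K$, and the scan locates signals of essentially the requested strength, or no test detects all the requested signals.

\section{Conclusions}

For a broad class of graphs, the valid size corrections and the detectable signal strengths coincide, up to a factor $1+\eps$ and an additive constant. On these graphs, flagging the affected region costs no more, to first order, than detecting that one exists. Our results concern the normal model for the slopes, and we have not studied its accuracy for manifold regression estimates. The optimality statements assume independent coordinates. The constant $K$ in Theorem~\ref{th:main} is large, and we have not tried to optimize it.

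\appendix
\section{Technical Proofs}

A \emph{$j$-net} of a family of sets is a subfamily within distance $j$ of every member. A maximal subfamily with pairwise distances above $j$ is a $j$-net. Our assumptions therefore bound the size of nets for every subfamily of $\Rc_k$.

\subsection{Proof of Proposition~\ref{pr:geom}}

Here $C$ depends only on the constants in the statement. Constant factors can be absorbed into $d$, because the bases $2n/j$ and $2k/j$ are at least $2$. We may assume $k\ge1$. A ball with at most $k$ edges then has at most $2k$ vertices, and $|V|\le2m$.

\emph{Part (a).} The trace of $E(B)$ on $n$ edges is determined by the trace of $B$ on their endpoints. By Sauer's lemma, there are at most $(2n+1)^{v_0}$ such traces. So the sets $E(B)$ have VC dimension at most some $v_1=v_1(v_0)$. By \citet{haussler}, a family of VC dimension at most $v_1$ on at most $n$ points, with pairwise distances above $j\in(0,n]$, has at most $\ee(v_1+1)(2\ee n/j)^{v_1}$ members. This is Assumption~\ref{as:A}.

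\medskip
For the other parts we use the following property of a vertex set $Z$.
\begin{quote}
$(\ast)$ For $0<j\le k$, the traces on $Z$ of balls with at most $k$ vertices can be split into at most $C(1+|Z|/k)(k/j)^C$ classes of diameter at most $j$.
\end{quote}

\emph{Part (b).} The balls have VC dimension at most $t-1$ \citep{cev,bt}, so Assumption~\ref{as:A} holds by (a). We use three more published facts.
\begin{itemize}
\item Every minor of $G$ with $n$ vertices has at most $an$ edges, where $a=a(t)\ge1$ \citep{mader}.
\item For $Z\subseteq V$, the graph on $Z$ whose edges are the two-element traces of balls is a minor of $G$ \citep[Lemma 2, with disjoint balls of radius zero]{bousquet}.
\item Suppose a family on $n$ points has at most $C|Z|l^C$ traces of size at most $l$ on $Z$, for all nonempty $Z$ and all $l\ge1$. Then, for $1\le j\le k$, at most $C'(1+n/k)(k/j)^{C'}$ members of size at most $k$ can have pairwise distances above $j$, where $C'=C'(C)$. This is the shallow packing lemma \citep{deg,mustafa}.
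\end{itemize}

We count small traces by the sampling argument of \citet[Section 3]{bousquet}. Fix $Z$ and $l\ge2$. Link two vertices of $Z$ if they lie in a common trace of size at most $l$. Given $Z'\subseteq Z$, keep each vertex of $Z'$ independently with probability $1/l$. A linked pair in $Z'$ is a trace on the sample with probability at least $1/(\ee l^2)$. By the first two facts, the expected number of two-element traces on the sample is at most $a|Z'|/l$. So $Z'$ contains at most $\ee al|Z'|$ linked pairs.

We can thus order $Z$ so that each vertex is linked to at most $2\ee al$ later ones. A nonempty trace of size at most $l$ consists of its first vertex and some later vertices linked to it. By Sauer's lemma, there are at most $|Z|(2\ee al+2)^{t-1}$ such traces. The shallow packing lemma at distance $j/2$ now gives $(\ast)$ for $Z=V$. When $j<2$, the count itself suffices.

To pass to edges, orient $G$ with out-degrees at most $2a$, which the first fact allows. By $(\ast)$, the balls with at most $k\le m$ edges split into $C(m/k)(k/j)^C$ classes of diameter at most $j/(8a)$. Fix a ball $B_0$ in one class, and let $U$ be the set of edges with tail in $B_0$. Then $|U|\le4ak$, and each ball $B$ of the class has $|E(B)\setminus U|\le j/4$. So regions of this class at distance above $j$ have traces on $U$ at distance above $j/2$. By Assumption~\ref{as:A}, there are at most $C(k/j)^C$ of them. This proves Assumption~\ref{as:B}.

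\emph{Part (c).} Take $r=2r'$ in \eqref{eq:avo}. The ratio $y$ on the left satisfies $y\ge H_1(1-y)^{H_2}$, so $y\ge\min(1/2,H_12^{-H_2})=:1/D$. That is,
\begin{equation}\label{eq:dbl}
|E(B(v,2r))|\le D\,|E(B(v,r))|\qquad(r=1,2,\dots).
\end{equation}
Balls of radius at least one satisfy $|B|/2\le|E(B)|\le\Delta|B|/2$, and $|B(v,1)|\le\Delta+1$. Hence $|B(v,2r)|\le D_1|B(v,r)|$ for all real $r>0$, where $D_1=D_1(D,\Delta)$.

Next we recall the annulus argument of \citet{cm} and \citet{tessera}. Fix $v$ and an integer $r$, and let $a(s)=|B(v,r)\setminus B(v,r-s)|$. For an integer $s$ with $1\le s\le r/4$, take a maximal set of vertices $z$ at distance $r-2s$ from $v$ that are pairwise more than $2s$ apart. The balls $B(z,s)$ are disjoint and lie in $B(v,r-s)\setminus B(v,r-4s)$. The balls $B(z,4s)$ cover $B(v,r)\setminus B(v,r-s)$. Thus $a(s)\le D_1^2(a(4s)-a(s))$. Iterating gives $\varrho>0$ such that
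\begin{equation}\label{eq:ann}
a(s)\le C(s/r)^\varrho\,|B(v,r)|\qquad(s=1,\dots,r).
\end{equation}

We now prove $(\ast)$ for every $Z$. The balls with at most $j/2$ vertices in $Z$ form one class. By Vitali's covering lemma, the remaining balls are covered by the threefold enlargements of a disjoint subfamily. That subfamily has at most $2|Z|/j$ members. So the union of the remaining balls has at most $2D_1^2k|Z|/j$ vertices.

Let $\omega=(j/(C_1k))^{1/\varrho}\le1/4$, with $C_1$ large. The \emph{core} of a remaining ball $B(v,r)$ is $B(v,s)$, where $s=\lfloor\omega r\rfloor$. By doubling, it has at least $\omega^Cj/C$ vertices. Select disjoint cores greedily, in increasing order of $s$. At most $C(|Z|/k)(k/j)^C$ are selected.

Each core $B(v,s)$ meets a selected core of radius at most $s$, whose center $z$ is within $2s$ of $v$. Both $B(v,r)$ and $B(z,r)$ lie between $B(v,r-2s)$ and $B(v,r+2s)$. They are equal if $s=0$. Otherwise \eqref{eq:ann} bounds their distance by $C\omega^\varrho k\le j/4$. The balls centered at $z$ with at most $2k$ vertices are nested, so they split into at most $1+4k/j$ classes of diameter at most $j/2$. This proves $(\ast)$.

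Finally, let $Z$ be the set of endpoints of $U$. Then $|(E(B)\triangle E(B'))\cap U|\le\Delta|(B\triangle B')\cap Z|$. Hence $N(U,k,j)\le C(1+|U|/k)(k/j)^C$, which gives both assumptions.\qed

\subsection{Proof of Theorem~\ref{th:main}}

Let $\zeta,\zeta_e$ be independent standard normal variables. For $z<1/2$ and $\mu\ge0$ put
\[
\Lambda(z)=\log\EE\,\ee^{z(\zeta^2-1)}=-z-\tfrac12\log(1-2z),\qquad
\kappa(\mu)=\sup_z\,(z\mu-\Lambda(z))=\tfrac12\big(\mu-\log(1+\mu)\big).
\]
The supremum is attained at $z=\mu/(2+2\mu)$. We have $\Lambda(z)\le2z^2$ for $|z|\le1/4$, and $\mu^2/(4+4\mu)\le\kappa(\mu)\le\mu^2/4$.

Let $\on\xi=\inf\{a>0:\EE\exp(|\xi|/a)\le2\}$. We use the standard bounds
\[
\PP(|\xi|>x\on\xi)\le2\ee^{-x},\qquad
\on{\max_{i\le N}|\xi_i|}\le C\log(2N)\max_i\on{\xi_i},
\]
from \citet[Section 2.2]{vw}. The bound on $\Lambda$ gives $\on{\sum_ea_e(\zeta_e^2-1)}\le C\|a\|_2$. In this subsection $C$ is an absolute constant. We first need two lemmas, of which the first is the usual chaining bound.

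\begin{lemma}\label{lm:chain}
Let $0<j\le n$. Suppose a finite family of sets has a $u$-net of size at most $(2n/u)^d$ for all $u\in(0,j]$. Suppose also that $\on{\xi_A-\xi_{A'}}\le a|A\triangle A'|^{1/2}$ for all members $A,A'$. Then
\[
\Big\|\max_{|A\triangle A'|\le j}|\xi_A-\xi_{A'}|\Big\|_{\psi_1}\le Cad\sqrt j\,\log(2n/j).
\]
\end{lemma}

\begin{proof}
Let $A_l$ be the point nearest to $A$ in a net at distance $u_l=j4^{-l}$. Then $A_l=A$ once $u_l<1$. Write $\xi_A-\xi_{A'}$ as $\xi_{A_0}-\xi_{A'_0}$ plus the two telescoping sums. The increments at step $l$ involve at most $(2n/u_{l+1})^{2d}$ pairs of sets, each at distance at most $3u_l$. The norm is therefore at most $C\sum_{l\ge0}ad\sqrt{u_l}\log(2n/u_{l+1})$.
\end{proof}

\begin{lemma}\label{lm:plant}
For $\eps\in(0,1)$ there are $M\ge1$, $\sigma\in(0,1)$ and laws $(\pi_\mu)_{\mu\ge0}$ on $\mathbb R$ with the following properties. Let $\vartheta\sim\pi_\mu$ be independent of $\zeta$, let $y=\vartheta+\zeta$, and let $g_\mu$ be the density of $y$ with respect to $N(0,1)$. With $\nu=(1-\eps)\mu$,
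\[
\EE\vartheta^2=\nu,\qquad\Var\vartheta^2\le2M\mu,\qquad\log\EE\,g_\mu(y)^\sigma\le\sigma(1-\eps/2)\kappa(\mu).
\]
If $\mu\le1$, then $\log g_\mu(y)$ has the law of $\frac\nu2(\zeta^2-1)+\kappa(\nu)$.
\end{lemma}

\begin{proof}
Choose $M\ge1$ so that $\kappa(\mu)\ge(1-\eps/4)\mu/2$ for $\mu>M$, and put $\sigma=\eps/(4+4M)$. For $\mu>M$, take $\vartheta=\sqrt\nu$. Then
\[
\log\EE g_\mu(y)^\sigma=\sigma(1+\sigma)\nu/2\le\sigma(1-3\eps/4)\mu/2\le\sigma(1-\eps/2)\kappa(\mu).
\]
For $\mu\le M$, take $\vartheta\sim N(0,\nu)$. Then $y\sim N(0,1+\nu)$, which gives the stated law of $\log g_\mu(y)$. Hence $\log\EE g_\mu(y)^\sigma\le\sigma\kappa(\nu)+\sigma^2\nu^2/2$. Convexity gives $\kappa(\nu)\le(1-\eps)\kappa(\mu)$, and $\sigma\nu^2/2\le2\sigma(1+M)\kappa(\mu)=\eps\kappa(\mu)/2$. The moments of $\vartheta^2$ are immediate in both cases.
\end{proof}

Fix $c$ and $\eta\in(0,1)$. For a prior $\pi$, write $\PP_\pi=\int\PP_\theta\,d\pi(\theta)$. A \emph{decoy} is a triple $a=(R,\pi,f)$ such that
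\begin{itemize}
\item $R\in\Rc$, and $\pi$ is a prior on vectors supported in $R$ with $\pi(\Theta(c))\ge1-\eta$;
\item $f$ is a bounded function of $Y_R$ with $0\le f\le d\PP_\pi/d\PP_0$ and $\EE_0f\ge1-\eta$.
\end{itemize}
Its \emph{exposure} to $S\in\Rc$ is
\[
h(a,S)=\big(\|\EE_0[f\mid Y_S]\|_\infty-1\big)_+\,\one\{|S|\le|R|\}.
\]
The next proposition says that false alarms of the scan produce decoys with small exposure.

\begin{proposition}\label{pr:key}
Let $\Sigma=I$, let Assumption~\ref{as:A} hold, and let $0<\eps\le1/4$. There is $K_0=K_0(d,\eps,\alpha,\eta)$ with the following property. If $\PP_0(T_{(1+4\eps)c}>K_0)>\alpha$, then for every probability $\lambda$ on $\Rc$ some decoy $a$ has $\sum_S\lambda(S)h(a,S)\le3\eta$.
\end{proposition}

\begin{proof}
Let $i_*$ be a large integer depending only on $d,\eps,\alpha,\eta$. We write $C_*$ for constants that depend only on $i_*,d,\alpha$. The constant $K_0$ is chosen last. Put
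\[
X(A)=\sum_{e\in A}(Y_e^2-1),\qquad u_R=\big((1+4\eps)c(R)+K_0\big)\sqrt{|R|}.
\]
In Steps 1--4, $Y$ has the null law.

\medskip\noindent\textbf{Step 1. A scale and a partition of the edges.}
For $k=1,2,4,\dots$, let $\alpha_k$ be the probability that $X(R)>u_R$ for some $R\in\Rc$ with $k/2<|R|\le k$. Let $\lambda_k=k^{-1}\sum_{|S|\le k}|S|\lambda(S)$. Then $\sum_k\alpha_k>\alpha$ and $\sum_k\lambda_k\le2$. So we can fix $k$ with
\begin{equation}\label{eq:scale}
\gamma:=\alpha_k>0,\qquad\lambda_k\le2\gamma/\alpha.
\end{equation}
Let $\Fc=\{\emptyset\}\cup\{R\in\Rc:k/2<|R|\le k\}$. From now on, $S$ ranges over members of $\Rc$ with $|S|\le k$. Put
\[
p_e=\sum_{S\ni e}\lambda(S),\qquad U_i=\{e:p_e>\exp(-2^i)\}.
\]
Since $\sum_ep_e=k\lambda_k$, we have $|U_i|\le k\lambda_k\exp(2^i)\le k\exp(2^i)$.

Let $i_0$ be the least integer $i\ge i_*$ with $2^{i+2}\ge\log(1/\gamma)$. If $i_0>i_*$, then $\gamma\le\exp(-2^{i_0+1})$. Using \eqref{eq:scale} in that case, we get in all cases
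\begin{equation}\label{eq:U0}
|U_{i_0}|\le C_*k\exp(-2^{i_0}),\qquad\log(8/\gamma)\le2^{i_0+3}.
\end{equation}
Define resolutions and inverse temperatures by
\[
j_i=64^{-i}k,\qquad\beta_i=4^i/\sqrt k,\qquad\text{so that }\beta_i^2j_i=4^{-i}.
\]
Let $i_1$ be the least integer $i>i_0$ with $j_i<1$. The \emph{levels} are the integers $i_0<i\le i_1$. Put $A_i=U_i\setminus U_{i-1}$ for levels $i<i_1$, and $A_{i_1}=E\setminus U_{i_1-1}$. These sets partition $E\setminus U_{i_0}$. Write $A_{\le t}$ for the union of the $A_i$ over levels $i\le t$. For levels $i<i_1$ we have $j_i\ge1$, and so $\beta_i\le2^{-i}$.

\medskip\noindent\textbf{Step 2. A perturbed scan.}
For each level $i<i_1$, fix a $j_i$-net of the traces of $\Fc$ on $A_i$. By Assumption~\ref{as:A} with $n=k\exp(2^i)$, we may take its size to be at most $\exp(2d\,2^i)$. For $R\in\Fc$, let $R^{(i)}$ be a net point nearest to $R\cap A_i$, and let $R^{(i_1)}=R\cap A_{i_1}$.

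The \emph{label} of $R$ at a level $t<i_1$ is $\tau_t(R)=(R^{(i)})_{i\le t}$. It takes at most $\exp(4d\,2^t)$ values. For each such $t$ and each label $\tau$, draw a standard Gumbel variable $\xi_{t,\tau}$, independently of everything else. For a constant $K_1$ chosen below, let $o_\emptyset=0$ and $o_R=u_R-K_1\sqrt k$ for $R\ne\emptyset$. Define the score
\[
W(R)=\sum_{i\le i_1}X(R^{(i)})+\sum_{i<i_1}\frac{\xi_{i,\tau_i(R)}}{\beta_i}-o_R,
\]
where the sums run over levels. Let $\hR$ maximize $W$ over $\Fc$, with ties broken by a fixed order. Put
\[
\Gamma=\max_{R\in\Fc}|X(R\cap U_{i_0})|+2\max_{R\in\Fc}|W(R)+o_R-X(R\setminus U_{i_0})|.
\]
This variable does not depend on $K_1$, and
\begin{equation}\label{eq:near}
X(\hR\setminus U_{i_0})-o_{\hR}\ \ge\ \max_{R\in\Fc}\,(X(R)-o_R)-\Gamma\ \ge\ -\Gamma.
\end{equation}

We bound the first term of $\Gamma$ by Lemma~\ref{lm:chain} with $n=C_*k$ and $j=n\exp(-2^{i_0})$. By \eqref{eq:U0}, every trace on $U_{i_0}$ is within $j$ of $\emptyset$, so this term has norm at most $C_*2^{-i_0}\sqrt k$. In the second term, level $i<i_1$ contributes at most $Cd\,2^i\sqrt{j_i}$ through the net, again by Lemma~\ref{lm:chain}. It contributes at most $Cd\,2^i/\beta_i$ through the Gumbel variables. Summing over levels,
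\[
\on\Gamma\le C_*2^{-i_0}\sqrt k.
\]
By Jensen's inequality, the same bound holds for $\EE[\Gamma\mid\hR]$. Take $K_1=8C_*$ with this $C_*$. By \eqref{eq:U0}, each of these two variables exceeds $K_1\sqrt k$ with probability at most $\gamma/4$.

With probability $\gamma$, the maximum in \eqref{eq:near} exceeds $K_1\sqrt k$. If also $\Gamma\le K_1\sqrt k$, then $\hR\neq\emptyset$. Let $\Gc$ be the set of nonempty $R$ with $\PP(\hR=R)>0$ and $\EE[\Gamma\mid\hR=R]\le K_1\sqrt k$. We have shown that
\begin{equation}\label{eq:good}
\PP(\hR\in\Gc)\ge\gamma/2.
\end{equation}
For each $R$ with $\PP(\hR=R)>0$, define
\[
\mu^R_e=\big(\EE[Y_e^2-1\mid\hR=R]\big)_+\,\one\{e\in R\setminus U_{i_0}\},\qquad\Psi_R(A)=\sum_{e\in A}\kappa(\mu^R_e).
\]
Taking conditional expectations in \eqref{eq:near} gives
\begin{equation}\label{eq:mass}
\sum_e\mu^R_e\ge u_R-2K_1\sqrt k\qquad(R\in\Gc).
\end{equation}

\medskip\noindent\textbf{Step 3. The winner reveals little about any small set.}
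We claim that
\begin{align}
\mu^R_e&\le4\beta_t&&\text{for levels }t<i_1\text{ and }e\in A_t,\label{eq:flat}\\
\EE\exp\big((1-\eps/4)\Psi_{\hR}(Z)\big)&\le2\exp(5dt^2)&&\text{for all levels }t\text{ and }Z\subseteq A_{\le t},\ |Z|\le k.\label{eq:leak}
\end{align}
Fix $t$ and $Z$ as in \eqref{eq:leak}. Let $\Hc$ be the $\sigma$-field generated by $Y_{E\setminus Z}$ and the Gumbel variables at levels other than $t$. Let $\omega_R=\PP(\hR=R\mid\Hc,Y_Z)$. Put $p=4/\eps$, and let $\|\cdot\|_p$ be the $L^p$ norm over $Y_Z$ with $\Hc$ held fixed. We first show that
\begin{equation}\label{eq:sibson}
\sum_{R\in\Fc}\|\omega_R\|_p\le2\exp(5dt^2).
\end{equation}

For $i\le t$, each set $R^{(i)}\cap Z$ is a trace of $\Fc$ on $Z\cap A_i$. By Assumption~\ref{as:A} with $n=k$, these traces have a $j_t$-net of size at most $(2\cdot64^t)^d\le\exp(5dt)$. Group the sets $Z\cap\bigcup_{i\le t}R^{(i)}$ by their nearest net points on all levels $i\le t$. This gives at most $\exp(5dt^2)$ \emph{clusters}, each of diameter at most $2tj_t$.

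Suppose $t=i_1$. Then $j_t<1$, so each cluster is a single set. Members of $\Fc$ that give the same set have $\Hc$-measurable score differences, so given $\Hc$ only one of them can win. At most $\exp(5dt^2)$ of the $\omega_R$ are nonzero, which gives \eqref{eq:sibson}.

Suppose $t<i_1$. Members of $\Fc$ with the same label $\tau$ at level $t$ have $\Hc$-measurable score differences. So the best of them, $R_\tau$, is $\Hc$-measurable. Its score is $v_\tau+X(Z_\tau)+\xi_{t,\tau}/\beta_t$, where $v_\tau$ is $\Hc$-measurable and $Z_\tau=Z\cap\bigcup_{i\le t}R_\tau^{(i)}$ depends only on $\tau$. With $w_\tau=\exp(\beta_tv_\tau)$, the Gumbel-max identity gives
\begin{equation}\label{eq:gibbs}
\omega_{R_\tau}=\frac{w_\tau\exp(\beta_tX(Z_\tau))}{\sum_{\tau'}w_{\tau'}\exp(\beta_tX(Z_{\tau'}))},
\end{equation}
and all other $\omega_R$ vanish. Let $\bar w$ be the weights $w$ normalized to sum to one over the labels of each cluster. Keep only the cluster of $\tau$ in the denominator, and apply Jensen's inequality. This gives
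\[
\omega_{R_\tau}\le\bar w_\tau\exp\Big(\beta_t\sum_{e\in Z}a_e(Y_e^2-1)\Big),\qquad a=\one_{Z_\tau}-\sum_{\tau'\text{ in the cluster}}\bar w_{\tau'}\one_{Z_{\tau'}}.
\]
Here $a$ is $\Hc$-measurable, $|a_e|\le1$, and $\sum a_e^2\le\sum|a_e|\le2tj_t$. For $i_*$ large we have $p\beta_t\le1/4$, so
\[
\|\omega_{R_\tau}\|_p\le\bar w_\tau\exp(4pt\,4^{-t})\le2\bar w_\tau.
\]
Summing over labels proves \eqref{eq:sibson}.

Now fix $R$ with $\PP(\hR=R)>0$. Put $z_e=\mu^R_e/(2+2\mu^R_e)$ and $F=\sum_{e\in Z}(z_e(Y_e^2-1)-\Lambda(z_e))$. Then $\EE\ee^F=1$ and $\EE[F\mid\hR=R]=\Psi_R(Z)$. Since $Y_Z$ is independent of $\Hc$, the inequalities of Jensen and H\"older give
\[
\PP(\hR=R)\,\ee^{(1-1/p)\Psi_R(Z)}\le\EE\big[\omega_R\,\ee^{(1-1/p)F}\big]\le\EE\|\omega_R\|_p.
\]
Summing over $R$ proves \eqref{eq:leak}.

For \eqref{eq:flat}, take $Z=\{e\}$ in \eqref{eq:gibbs}. Then $\omega_R\exp(-\beta_tY_e^2)$ is a nonincreasing function of $Y_e^2$, and so is its average over $\Hc$. Thus the law of $Y_e$ given $\hR=R$ has a density with respect to $N(0,(1-2\beta_t)^{-1})$ that is nonincreasing in $Y_e^2$. Hence $\EE[Y_e^2\mid\hR=R]\le(1-2\beta_t)^{-1}\le1+4\beta_t$.

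\medskip\noindent\textbf{Step 4. Choosing the region.}
The \emph{depth} of a pair $(R,S)$ is the largest level $t$ with $|R\cap S\cap A_t|>j_t$, or $i_0$ if there is none. With $\sigma$ from Lemma~\ref{lm:plant}, define for $R\in\Gc$
\[
J(R)=\sum_{t>i_0}\ \sum_{S\text{ of depth }t}\lambda(S)\exp\Big((1-\eps/2)\Psi_R(S\cap A_{\le t})+8dt^2/\sigma\Big).
\]
Depth $t>i_0$ forces $|S|>j_t$. Let $\mathsf m_t$ be the product of the law of $\hR$ given $\hR\in\Gc$ and the restriction of $\lambda$ to $\{j_t<|S|\le k\}$. The second factor has mass at most $64^t\lambda_k$. By \eqref{eq:leak}, \eqref{eq:good} and \eqref{eq:scale},
\[
\int\exp\big((1-\eps/4)\Psi_R(S\cap A_{\le t})\big)\,d\mathsf m_t\le\frac4\gamma\,64^t\lambda_k\exp(5dt^2)\le\frac8\alpha\,64^t\exp(5dt^2).
\]
On $A_t$ we have $p_e\le\exp(-2^{t-1})$. By Markov's inequality, the pairs of depth $t$ have $\mathsf m_t$-measure at most $k\exp(-2^{t-1})/j_t=64^t\exp(-2^{t-1})$. Apply H\"older's inequality with exponent $(1-\eps/4)/(1-\eps/2)$, whose conjugate is at most $4/\eps$. We get
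\[
\EE[J(\hR)\mid\hR\in\Gc]\le\frac8\alpha\sum_{t>i_*}64^t\exp\big(13dt^2/\sigma-\eps2^{t-3}\big)\le\eta
\]
for $i_*$ large. Fix $R\in\Gc$ with $J(R)\le\eta$, and write $\mu_e=\mu^R_e$.

\medskip\noindent\textbf{Step 5. Building the decoy.}
Let $\pi=\bigotimes_e\pi_{\mu_e}$ and $\bar\mu=\sum_e\mu_e$. By Lemma~\ref{lm:plant} and Chebyshev's inequality, with $\pi$-probability at least $1-\eta$,
\[
\|\theta\|^2\ge(1-\eps)\bar\mu-\sqrt{2M\bar\mu/\eta}\ge(1-2\eps)\bar\mu-M/(2\eps\eta).
\]
Take $K_0=3K_1+M/(\eps\eta)$. By \eqref{eq:mass} and $k<2|R|$, we have $\bar\mu\ge((1+4\eps)c(R)+M/(\eps\eta))\sqrt{|R|}$. Also $1-2\eps\ge1/2$ and $(1-2\eps)(1+4\eps)\ge1$. So the right side above is at least $c(R)\sqrt{|R|}$, and $\pi(\Theta(c))\ge1-\eta$.

Let $\Lc(A)=\sum_{e\in A}\log g_{\mu_e}(Y_e)$. The terms outside $R\setminus U_{i_0}$ vanish, and $d\PP_\pi/d\PP_0=\exp\Lc(R)$. For each level $i$, fix a $j_i$-net of the traces of $\Rc_k$ on $R\cap A_i$, of size at most $\exp(5di)$. If $(R,S)$ has depth $t$, let $S^\circ$ be the union, over levels $i\le t$, of the net points nearest to $S\cap R\cap A_i$. At depth $t$ there are at most $\exp(5dt^2)$ possible sets $S^\circ$, and $S^\circ=\emptyset$ at depth $i_0$.

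On every level $i$, including those above $t$, the sets $S^\circ\cap A_i$ and $S\cap R\cap A_i$ are traces of $\Rc_k$ on $R\cap A_i$ at distance at most $j_i$. On level $i_1$ they coincide. Let $\mathcal E$ be the event that
\begin{align}
\Lc(S^\circ)&\le(1-\eps/2)\Psi_R(S^\circ)+6dt^2/\sigma&&\text{for all levels $t$ and all $S$ of depth $t$},\label{eq:E1}\\
|\Lc(S)-\Lc(S^\circ)|&\le\eta&&\text{for all }S.\label{eq:E2}
\end{align}
The coordinates of $Y$ are independent under $\PP_\pi$. By Lemma~\ref{lm:plant}, Markov's inequality and a union bound, \eqref{eq:E1} fails with $\PP_\pi$-probability at most $\sum_{t>i_*}\exp(-dt^2)\le\eta/2$.

On a level $i<i_1$, \eqref{eq:flat} gives $\mu_e\le4\beta_i\le1$. So each term of $\Lc$ there has the form $a_e(\zeta_e^2-1)+a'_e$, with $0\le a_e\le2\beta_i$ and $0\le a'_e\le4\beta_i^2$. Lemma~\ref{lm:chain} with $n=k$ gives
\[
\EE_\pi\max_S|\Lc(S)-\Lc(S^\circ)|\le\sum_{i_0<i<i_1}\big(Cd\,i\beta_i\sqrt{j_i}+4\beta_i^2j_i\big)\le Cd\sum_{i>i_*}i2^{-i}\le\eta^2/2.
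\]
Hence $\PP_\pi(\mathcal E)\ge1-\eta$. Put $f=\one_{\mathcal E}\exp\Lc(R)$. Taking $S=R$ in \eqref{eq:E1} and \eqref{eq:E2} shows that $f$ is bounded. So $a=(R,\pi,f)$ is a decoy.

It remains to bound the exposure. At depth $t>i_0$, \eqref{eq:flat} gives
\[
\Psi_R(S^\circ)\le\Psi_R(S\cap A_{\le t})+\sum_{i>i_*}4\beta_i^2j_i\le\Psi_R(S\cap A_{\le t})+1.
\]
On $\mathcal E$ we therefore have $\Lc(S)\le(1-\eps/2)\Psi_R(S\cap A_{\le t})+8dt^2/\sigma$ at depth $t>i_0$, and $\Lc(S)\le\eta$ at depth $i_0$. Since $\EE_0[\exp\Lc(R\setminus S)\mid Y_S]=1$, the exponentials of these constants bound $\EE_0[f\mid Y_S]$. Regions with more than $k$ edges contribute no exposure. Thus
\[
\sum_S\lambda(S)h(a,S)\le\ee^\eta-1+J(R)\le3\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $K_0$ from Proposition~\ref{pr:key}, with $\eps/4$ in place of $\eps$ and $\eta=\delta^2/40$. Suppose that $q_\alpha((1+\eps)c)>K_0$, so that the proposition applies.

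The convex hull of the vectors $h(a,\cdot)\in\mathbb R^{\Rc}$ must meet the open set $\{y:y_S<4\eta\text{ for all }S\}$. Otherwise a separating hyperplane would give a probability $\lambda$ with $\sum_S\lambda(S)h(a,S)\ge4\eta$ for all decoys. So there is a random decoy $a$, taking finitely many values, with $\EE_ah(a,S)\le4\eta$ for every $S\in\Rc$.

Let $\bar f=\EE_af_a$ and $\bar\pi=\EE_a\pi_a$. If two decoys satisfy $|R_{a'}|\le|R_a|$, then conditioning on $Y_{R_{a'}}$ gives $\EE_0f_af_{a'}\le1+h(a,R_{a'})$. For any two decoys, therefore,
\[
\EE_0f_af_{a'}\le1+h(a,R_{a'})+h(a',R_a).
\]
Averaging gives $\EE_0\bar f^2\le1+8\eta$, and so $\EE_0(\bar f-1)^2\le10\eta$. For any test $\phi$,
\[
\inf_{\theta\in\Theta(c)}\EE_\theta\phi\le\EE_{\bar\pi}\phi+\eta\le\EE_0[\bar f\phi]+2\eta\le\EE_0\phi+\sqrt{10\eta}+2\eta<\EE_0\phi+\delta.
\]
So $c$ is not $\delta$-detectable. This proves \eqref{eq:q} with constant $K_0$.

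For \eqref{eq:power}, take $K=\max(2K_0+1,32/\eps)$. We may assume that $x\ge K$ and $s_{R_0}=(1+2\eps)c(R_0)+x$. The mean of $L_{R_0}$ then exceeds the flagging threshold by at least $y=\eps c(R_0)+x/2$. By \eqref{eq:mom}, its variance is at most $2+12y/\eps$. Chebyshev's inequality bounds the probability of a miss by $2/y^2+12/(\eps y)\le32/(\eps x)$.
\end{proof}

\subsection{Proof of Corollary~\ref{co:width}}

Let $F=\max_R(Q_R-|R|)$ and $\eta=(1-\delta)/3$. Below, $K$ depends only on $d,\eps,\delta$. Almost everywhere $\|\nabla F\|^2\le4(F+k)$, so the Gaussian Poincar\'e inequality gives $\Var_0F\le4(w+k)$. Hence $|F-w|\le\eps w+K\sqrt k$ with null probability at least $1-\eta>1/2$.

If $\rho$ is detectable, Theorem~\ref{th:main} with $\alpha=1/2$ gives $\PP_0(F\le(1+\eps)\rho+K\sqrt k)\ge1/2$. So $(1+\eps)\rho\ge(1-\eps)w-2K\sqrt k$.

Conversely, let $\theta$ be supported on a region, with $\|\theta\|^2\ge\rho$. By \eqref{eq:mom}, $F\ge(1-\eps)\rho-K\sqrt k$ with $\PP_\theta$-probability at least $1-\eta$. Since $1-2\eta\ge\delta$, thresholding $F$ shows that $\rho$ is detectable when $(1-\eps)\rho>(1+\eps)w+2K\sqrt k$. Replacing $\eps$ by $\eps/4$ completes the proof.\qed

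\subsection{Proof of Theorem~\ref{th:explicit}}

Here $C$ depends only on $d$. The function $b(k,x)$ solves $k\kappa(b/k)=x$. It is increasing in both arguments and homogeneous of degree one. From $\kappa(\mu)\le\mu^2/4$ we get $b\ge2\sqrt{kx}$, and therefore
\begin{equation}\label{eq:b}
\partial_xb=2+2k/b\le2+\sqrt{k/x},\qquad b\le2\sqrt{kx}+2x.
\end{equation}
Work under the null, and put $X(A)=Q_A-|A|$. For $A\subseteq R$, the Schur complement formula shows that $Q_R-Q_A\sim\chi^2_{|R\setminus A|}$, whatever $\Sigma$ is. Passing through $R\cap R'$ gives $\on{X(R)-X(R')}\le C|R\triangle R'|^{1/2}$.

Fix $x\ge1$. For each $k=m2^{-n}\ge1$ with $n=0,1,\dots$, consider the regions with $k/2<|R|\le k$. Put
\[
\ell=\log(\ee m/k),\qquad j=\max\big(\tfrac12,\tfrac{k}{4\ell^4}\big),\qquad g=2\min(k,\ell),\qquad y=x+(4d+2)\log g.
\]
Since $2k/j\le g^4$, these regions have a $j$-net of size at most $(m/k)g^{4d}$. By Chernoff's bound, outside an event of probability $\ee^{-x}g^{-2}$, every net point $R'$ satisfies
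\[
X(R')\le b(|R'|,\ell+y)\le b(|R'|,\ell)+y\big(2+\sqrt{k/\ell}\big)\le b(|R'|,\ell)+Cx\sqrt k.
\]
The last step uses $\log g\le C\sqrt{\min(k,\ell)}$.

If $j<1$, every region is a net point, and $\ell\le\ell_R$. Otherwise $j=k/(4\ell^4)$, and the net point $R'$ nearest to $R$ has $|R'|\le(1+\ell^{-4})|R|$. By homogeneity and \eqref{eq:b},
\[
b(|R'|,\ell)\le(1+\ell^{-4})\,b(|R|,\ell)\le b(|R|,\ell_R)+4\sqrt k.
\]
Assumption~\ref{as:B} provides $u$-nets of size at most $(2m/u)^d$. So Lemma~\ref{lm:chain} bounds the norm of $\max_R|X(R)-X(R')|$ by $C\sqrt j\log(2m/j)\le C\sqrt k/\ell$. This maximum exceeds $Cx\sqrt k$ with probability at most $2\ee^{-x\ell}$.

We have $\ell=1+n\log2$ and $g^{-2}\le k^{-2}+\ell^{-2}$. So the exceptional probabilities sum over $n$ to at most $C\ee^{-x}$. Hence $\PP_0(T_{c_\star}>Cx)\le C\ee^{-x}$, which bounds $q_\alpha(c_\star)$.

Finally, let $z=s_{R_0}(\theta)-c_\star(R_0)$. By \eqref{eq:mom} and \eqref{eq:b}, $\Var_\theta L_{R_0}\le C(1+\ell_{R_0}/|R_0|)+4z=o(z^2)$. Since $z\to\infty$, Chebyshev's inequality gives the statement on power.\qed

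\subsection{Proof of Proposition~\ref{pr:sharp}}

This is the classical reduction to disjoint regions \citep{is,acd}. Take $D$ from \eqref{eq:dbl}, and let $m>k$. For each $v$, let $r_v$ be the largest integer with $|E(B(v,r_v))|\le k$. Then $r_v\ge1$, and \eqref{eq:dbl} gives $|E(B(v,r_v))|>k/D$. By Vitali's lemma, some $N$ of these balls are disjoint and every one of the balls lies in the threefold enlargement of one of these $N$. The enlargements contain all edges, so $N\ge m/(D^2k)$.

Choose one of the $N$ regions uniformly. On the chosen region $R$, draw the $\theta_e$ independently from the law $\pi_\mu$ of Lemma~\ref{lm:plant}, with $\eps/2$ in place of $\eps$ and $\mu=b(|R|,\ell_R)/|R|$. Since $b(|R|,\ell_R)\to\infty$ as $m/k\to\infty$, Chebyshev's inequality gives $\theta\in\Theta((1-\eps)c_\star)$ with probability tending to one.

Let $g_R$ be the likelihood ratio given $R$, let $\EE_R$ be the corresponding expectation, and let $\bar g=N^{-1}\sum_Rg_R$. We have $|R|\kappa(\mu)=\ell_R\le\log(\ee D^3N)$, and $\EE_Rg_{R'}=1$ for $R'\ne R$. The function $u^\sigma$ is subadditive and concave, so
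\[
\EE_R\,\bar g^{\,\sigma}\le N^{-\sigma}\EE_R\,g_R^\sigma+1\le N^{-\sigma}(\ee D^3N)^{\sigma(1-\eps/4)}+1=1+o(1).
\]
By Jensen's inequality, the Kullback--Leibler divergence of the mixture from $\PP_0$ tends to zero. By Pinsker's inequality, so does the total variation distance.\qed

\end{document}
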